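# Taking Updates Back: Tight Worst-Case Regret for Parameter Servers That Reweight Stale Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang, Cui, Zhang and Yu (SIGMOD 2017) model a parameter server as a weighted sum of updates whose weights may later be revised. With $M$ workers, $T$ steps and staleness threshold $s$, their best regret bound is $O(\sqrt{(s+1)MT})$. We determine how far other weights can improve it, for worst-case convex Lipschitz losses, scalar weights, and workers that restart from the model they pull.

Our first two results assume $M\ge2$ and $\Omega((s+1)^2)$ steps per worker. First, if local learning rates never increase between pulls, the bound is tight for their algorithms ConSGD and DynSGD, and no server that fixes each weight on arrival improves its order. Second, if a weight may lose at most a fraction $\varepsilon$ of its peak value, the optimal regret in high dimension is
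$$\Theta\Big(\sqrt{MT}\cdot\min\{(s+1)^{1/4},\ \varepsilon^{-1/2}\}\Big).$$
Third, for servers whose weights never decrease, we find the asymptotically exact high-dimensional regret of every execution with bounded delays and one push per pull. All three lower bounds hold even if the weights are chosen in hindsight.

## 1. INTRODUCTION

A parameter server lets machines of different speeds train one model. Each worker pulls the model, takes some gradient steps on its own replica, and pushes the resulting updates. Under the stale synchronous parallel (SSP) protocol [3], no worker runs more than $s$ clocks ahead of another. The server must decide how much weight each update receives, and existing systems do so in three ways.

**Use Case 1 (Discounting).** The server scales an update once, when it arrives. ConSGD [5] uses the factor $1/M$. Other methods use a factor that depends on the delay [10, 18].

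**Use Case 2 (Deferring).** The server buffers an update [11], or releases it gradually through momentum. The weight of the update changes, but only upward.

**Use Case 3 (Taking Back).** The server lowers a weight that other workers have already seen. DynSGD [5] stores up to $s+1$ versions of the update so that it can revise a rate from $1/(d-1)$ to $1/d$.

The regret bounds in [5] grow as $\sqrt{s+1}$ with or without revision, so they do not show what revision is worth. We ask: *how much of an applied update must a server be able to take back before staleness stops hurting it?*

### Overview of Technical Contributions

Throughout, the losses are arbitrary convex $L$-Lipschitz functions, the comparator lies within distance $R$ of the initial model, weights are scalars, and a pull overwrites the worker's state. The SSP results assume $M\ge2$ and $\Omega((s+1)^2)$ clocks per worker.

**Anatomy of Append-only Servers.** We construct one sequence of losses in the plane that defeats all discounting rules at once, provided workers run SGD with local rates that do not increase between pulls. It forces regret $\Omega(RL\sqrt{(s+1)MT})$, and it defeats DynSGD as well (Theorem 1).

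**The Price of Not Taking Back.** A small change to ConSGD lowers the factor $(s+1)^{1/2}$ to $(s+1)^{1/4}$. Our main lower bound shows that, in high dimension, no server with nonnegative, nondecreasing weights does better. More generally, a server that may take back a fraction $\varepsilon$ of each update pays the factor $\min\{(s+1)^{1/4},\varepsilon^{-1/2}\}$, and this is attainable (Theorem 2).

**Exact Regret of an Execution.** Suppose that each pull is followed by one push and that delays are bounded. We give a closed formula for the asymptotically optimal high-dimensional regret of nondecreasing weights, including the leading constant (Theorem 3). For ordinary asynchronous SGD it is $RL\sqrt{(2M-1)T}$, whatever the speeds of the workers. On a sufficiently heterogeneous cluster, taking updates back gains a factor of order $\sqrt M$.

**Summary.** In the worst case, a server can remove the dependence on $s$ only by taking back a constant fraction of some updates. The lower bounds are the main contribution. The matching algorithms adapt known techniques, which we credit in Section 6.

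**Overview.** Section 2 sets up the model, and Sections 3 to 5 state the results. Section 6 discusses related work and Section 7 concludes. All proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Data, Execution, & Performance Models

**Data Model.** As in the analysis of [3, 5], each clock of each worker is one *step*. Step $t$ has a convex $L$-Lipschitz loss $f_t$ on a Euclidean space. It computes a subgradient $g_t$ at the worker's replica $w_t$. The initial model is $0$.

**Execution Model.** A *session* consists of a pull and the one or more steps that the worker takes before its next pull. A worker's updates arrive at the server in order, and before that worker pulls again. An *execution* is the order in which the server handles pulls and arrivals. It does not depend on the losses.

Number the sessions $1,\dots,N$ in the order of their pulls. Session $j$ has $K_j$ steps, and $T=\sum_jK_j$. For a step $t$, let $i(t)$ be its session. Let $\nu(t)>i(t)$ be the first session that pulls after the update of $t$ arrives, with $\nu(t)=N+1$ if there is none.

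**Performance Model.** The regret is
$$\mathrm{Reg}=\sum_tf_t(w_t)-\min_{\|u\|\le R}\sum_tf_t(u).$$
The quantity $R[W]$ of [5] is the regret divided by $T$.

### 2.2 Weighting Schemes

We follow the abstract server of [5, Section 5.1]. A *scheme* answers pull $j$ with a model $v_j$, and the worker moves from there using its own gradients:
$$v_j=-\sum_{t:\,\nu(t)\le j}\gamma_t(j)\,g_t,\qquad w_t\in v_{i(t)}+\operatorname{span}\{g_{t'}:t'\text{ precedes }t\text{ in its session}\}.\tag{1}$$
We call the scalar $\gamma_t(j)$ the *weight* of step $t$ at pull $j$. A worker runs *SGD with local rates* $\eta_t\ge0$ if it subtracts $\eta_tg_t$ from its replica after step $t$. The weight is then $\eta_t$ times the current global learning rate of the update.

We distinguish three classes of schemes.

- A scheme is **append-only** if $\gamma_t(j)$ does not depend on $j$.
- It is **$\varepsilon$-retracting** if its weights are nonnegative and $\gamma_t(j')\ge(1-\varepsilon)\gamma_t(j)$ whenever $\nu(t)\le j\le j'$.
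- It is **monotone** if it is $0$-retracting.

Monotone schemes include delay-dependent rates, dropping, norm clipping, buffering and heavy-ball server momentum. In our lower bounds, all coefficients may depend on the entire execution and on all the losses, including future ones.

### 2.3 Modeling Heterogeneous Clusters

Under SSP each worker performs clocks $1,\dots,C$, so $T=MC$. Write $\kappa=s+1$. An execution is *$s$-stale* if the session containing any clock $c$ pulls after clocks $1,\dots,c-\kappa$ of all workers have arrived. This is the convention of [3] and of [5, Lemma 1].

**The Straggler Execution.** There are $b=\lfloor M/2\rfloor$ slow workers, and the rest are fast. Time is divided into rounds $c=1,\dots,C$.

- A slow worker performs clock $c$ in round $c$. It pulls in rounds $1,\kappa+1,2\kappa+1,\dots$
- A fast worker performs clocks $1,\dots,\kappa$ in round 1, and clock $c+s$ in round $c$ for $2\le c\le C-s$. It pulls in each of these rounds.
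- Within a round, the server handles slow pulls, fast pulls, fast arrivals and slow arrivals, in that order.

This execution is $s$-stale, and every pull after a worker's first is forced by SSP. The fast workers reach the staleness bound at once and then follow the stragglers one clock at a time.

Let $n=\lfloor C/\kappa\rfloor-2$. For $1\le k\le n$, call rounds $k\kappa+1,\dots,(k+1)\kappa$ a *period*. In a period, each slow worker has one session of length $\kappa$, and each fast worker has $\kappa$ sessions of length one.

## 3. ANATOMY OF APPEND-ONLY SERVERS

**Theorem 1.** *Let $M\ge2$, $s\ge1$ and $C\ge26\kappa^2$. On the straggler execution there are linear losses on $\mathbb R^2$ with the following property. If the workers run SGD with local rates that do not increase within a session, then every append-only scheme, and also DynSGD, has*
$$\mathrm{Reg}\ \ge\ \tfrac1{18}RL\sqrt{\kappa MT}.$$
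*Conversely, ConSGD with global rate $1/M$ and a suitable constant local rate has $\mathrm{Reg}\le2RL\sqrt{\kappa MT}$ on every $s$-stale execution.*

**Intuition.** We build the gradients backward in time. Each is orthogonal to the sum of all gradients computed from models that contain it. Its weight therefore has no effect on the total loss. Gradients that miss each other are aligned so as to increase the comparator's gain. Each straggler moves out and then back within its session, so its local steps do not help either.

**Discussion.** The theorem covers the local rates $\sigma/\sqrt t$ of [5]. The losses do not depend on $R$, so one may take $R$ to be the radius of a ball containing all the iterates, as in the bounded-diameter assumption of [5]. Thus Eq. (4) of [5] is tight up to a constant factor. DynSGD gains nothing here because, during the periods, it finishes revising each version before any worker reads it.

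## 4. THE PRICE OF NOT TAKING BACK

### 4.1 Two Algorithms

Let $\theta=\sqrt{2s+1}$ and $\mu=1+2(M-1)\theta$.

**Deferred ConSGD.** Workers run SGD with local rate $\gamma\mu$ and mark the last push of each session. The server holds a session's updates until that push arrives. It then adds them with global rate $1/\mu$. This scheme is monotone.

**Proposition 1.** *Let $\gamma=R/(L\sqrt{\mu T})$. On every $s$-stale execution, Deferred ConSGD has $\mathrm{Reg}\le RL\sqrt{\mu T}$. The same bound holds for the append-only scheme with all weights $\gamma$ and the nondecreasing local rates*
$$\eta_t=\gamma\big(1+(M-1)\theta+(\nu(t)-i(t)-1)/\theta\big).$$

The second scheme can be run online if the worker waits for the server to acknowledge each push with $\nu(t)$. Together, the two schemes show that neither restriction in Theorem 1 can be dropped.

**Averaging.** This is a form of the mixing rule of [16, 17]. The server has a mass $\pi_0>0$, and worker $m$ has a mass $\pi_m>0$. Worker $m$ runs SGD with local rate $\gamma/\pi_m$. When it pulls, its replica and the server's model are both replaced by their mass-weighted mean.

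**Proposition 2.** *Suppose $P=\sum_{m\ge1}\pi_m\le\pi_0$, and let worker $m$ take $T_m$ steps. Averaging is $(P/\pi_0)$-retracting. With a suitable $\gamma$, on every execution it has*
$$\mathrm{Reg}\le RL\Big((\pi_0+P)\sum_mT_m/\pi_m\Big)^{1/2}.$$

### 4.2 Theoretical Analysis

One of these two algorithms is always optimal up to a constant factor.

**Theorem 2.** *Let $M\ge2$, $s\ge0$ and $\varepsilon\in[0,1]$. Put $\Lambda=\min\{\sqrt\kappa,1/\varepsilon\}$, where $1/0=\infty$.*

1. *Some $\varepsilon$-retracting scheme, which does not know the execution in advance, has $\mathrm{Reg}\le2RL\sqrt{\Lambda MT}$ on every $s$-stale execution.*
2. *Let $C\ge602\kappa^2$. On the straggler execution there are linear losses, in dimension at most $2T$, on which every $\varepsilon$-retracting scheme has $\mathrm{Reg}\ge\frac1{60}RL\sqrt{\Lambda MT}$.*

**Intuition.** Gradients within a session are orthogonal, so no local optimizer of the form (1) can use them. A straggler's $\kappa$ gradients still sum to a vector of length $\sqrt\kappa$. We align that vector with the fast steps that miss it, which produces the factor $\sqrt\kappa$ in $\Lambda$.

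Each gradient is also correlated positively with the near future and negatively with the far future. Applying it helps at first and hurts later. The server profits only if it can withdraw enough of the update in between.

The lower bound survives two natural relaxations.

**Corollary 1.** *Part 2 of Theorem 2 remains true under either of the following changes.*

*(a) The losses are hinge functions that all vanish at one point of norm $R$.*

*(b) The retraction condition is imposed only during the first $1200\kappa^2$ rounds after an update arrives.*

By (a), the bound does not rely on workers disagreeing about the best model. By (b), sufficiently slow weight decay does not avoid it.

## 5. EXACT REGRET OF AN EXECUTION

We now drop the SSP constraint. Call an execution *atomic* if all updates of a session arrive together, as in asynchronous SGD with or without local steps. Write $\nu_i$ for the common value of $\nu(t)$ in session $i$.

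Write $i\sim j$ if each of the sessions $i$ and $j$ pulls before the other's updates arrive. In particular, $i\sim i$. Define
$$W=\sum_{(i,j):\,i\sim j}\sqrt{K_iK_j},\qquad B=\max_i\sum_{i\le j<\nu_i}K_j,$$
where the first sum is over ordered pairs. The quantity $B$ measures the longest delay in steps.

**Theorem 3.** *Fix any atomic execution.*

1. *Let $\mu_j=\sum_{i\sim j}\sqrt{K_i/K_j}$ and $\gamma=R/(L\sqrt W)$. Give session $j$ the local rate $\gamma\mu_j$ and the global rate $1/\mu_j$. This append-only scheme, which is tuned to the execution, has $\mathrm{Reg}\le RL\sqrt W$.*
2. *There are linear losses, in dimension at most $2T$, on which every monotone scheme has*
$$\mathrm{Reg}\ \ge\ RL\sqrt{\max\{0,\ W-156\,B^{5/3}T^{2/3}(1+\ln T)\}}.$$

Since $W\ge T$, the ratio of the two bounds tends to 1 whenever $T\to\infty$ and $B^5\ln^3T=o(T)$.

For sessions of equal length, the global rate in part 1 is one over the number of overlapping sessions. Under bulk synchrony this recovers the heuristic $1/M$ of [5].

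**Corollary 2.** *Suppose every session has one step. All $M$ workers pull at the start, and each pulls again immediately after its push until $T$ pulls have been made. If $B$ stays bounded as $T\to\infty$, the optimal worst-case regret of monotone schemes, in unrestricted dimension, is*
$$(1-o(1))\,RL\sqrt{(2M-1)T}.$$
*Averaging tuned to the step counts $T_m$ has regret at most $\sqrt2\,RL\sum_m\sqrt{T_m}$. This is at most $2\sqrt2\,RL\sqrt T$ if all workers but one take at most $T/M^2$ steps each.*

In this setting no monotone rule improves even the leading constant of a fixed learning rate, however heterogeneous the cluster is.

## 6. RELATED WORK

Ho et al. [3] proved the $O(\sqrt{\kappa MT})$ regret bound for SSP. Jiang et al. [5] extended it to global learning rates and introduced the revisable server studied here. McMahan and Streeter [8] had earlier revised past learning rates in order to obtain adaptive bounds under delays. Neither paper gives a trade-off between revision and regret.

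For online learning with total delay $D$, regret $O(\sqrt{T+D})$ is known [4, 13, 14]. Lemma 2 is the inner-product argument of [4, 8] with a term added for local steps. For one-step sessions, part 1 of Theorem 3 is their bound. Koloskova et al. [6] use a step size governed by the geometric mean of concurrency and maximum delay in smooth optimization. The rate $1/\mu$ of Proposition 1 is its analogue.

Delay lower bounds go back to Weinberger and Ordentlich [15], and Masoudian et al. [7] treat varying delays. Such bounds apply to all algorithms, so they cannot show any dependence on $s$ here. Indeed, workers that never communicate already achieve $RL\sqrt{MT}$, which Patel et al. [12] show is optimal in order. Our bounds concern the additional cost of adopting a shared, accumulated model. Attia et al. [2] prove a maximum-delay lower bound for asynchronous SGD with a fixed step size on smooth objectives. We know of no earlier regret lower bound that separates all nondecreasing weights from decreasing ones.

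The averaging rule comes from elastic averaging [17] and FedAsync [16], and its regret analysis is the usual potential argument. Orthogonal gradients are a standard tool against span methods; see Meunier and Hendrickx [9] for recent exact results without delays. Abernethy et al. [1] make each gradient orthogonal to the sum of its predecessors. We run that idea backward along the execution, and we tilt the gradients to handle changing weights.

## 7. CONCLUSION

For long SSP runs with worst-case convex Lipschitz losses in high dimension, the cost of staleness depends on how the server may change its weights. Weights fixed on arrival cost a factor $(s+1)^{1/2}$ when local rates do not increase. The best nondecreasing weights cost $(s+1)^{1/4}$. Weights that may fall by a constant fraction cost only a constant.

Our lower bounds do not cover i.i.d. losses, per-coordinate weights, or workers that keep optimizer state across pulls. We have not optimized the constants in Theorems 1 and 2. The results therefore do not contradict the empirical gains reported in [5].

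## APPENDIX

Let $G_j$ be the sum of the gradients of session $j$, and let $H_j=\sum_{l\ge j}G_l$. Write $t\triangleright t'$ if $i(t)<i(t')<\nu(t)$. This means that $t'$ belongs to a later session but misses the update of $t$. Expanding $H_i=G_i+H_{i+1}$ gives
$$\|H_i\|^2=\|H_{i+1}\|^2+\|G_i\|^2+2\sum_{t:\,i(t)=i}\Big(\sum_{t':\,t\triangleright t'}\langle g_t,g_{t'}\rangle+\langle g_t,H_{\nu(t)}\rangle\Big).\tag{2}$$

In the lower bounds we scale so that $L=1$ and use $f_t=\langle g_t,\cdot\rangle$. Then
$$\mathrm{Reg}=\sum_t\langle g_t,w_t\rangle+R\|H_1\|.\tag{3}$$

## A. PROOF OF THE UPPER BOUNDS

**Lemma 1.** *In an $s$-stale execution, each step $t$ has at most $(M-1)(2s+1)$ steps $t'$ with $t\triangleright t'$.*

*Proof.* The two steps belong to different workers. Let their clocks be $c$ and $c'$. Neither update arrived before the other's session pulled, so $c'>c-\kappa$ and $c>c'-\kappa$. Hence $|c-c'|\le s$. □

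**Lemma 2.** *Suppose all weights equal $\gamma>0$ and workers run SGD with local rates $\gamma\mu_t$. Let $S_t$ be the sum of $g_t$ and the later gradients of its session. Let $\delta_t$ be $\mu_t$ minus its value at the preceding step of the session, with $\delta_t=\mu_t$ at a first step. Then*
$$\mathrm{Reg}\le\frac{R^2}{2\gamma}+\frac{\gamma L^2}2\sum_t\mu_t+\frac\gamma2E,$$
*where*
$$E=\sum_j\|G_j\|^2+2\sum_{t\triangleright t'}\langle g_t,g_{t'}\rangle-\sum_t\delta_t\|S_t\|^2.$$

*Proof.* By convexity, the regret against $u$ is at most
$$\sum_t\langle g_t,w_t-u\rangle=-\langle H_1,u\rangle-\gamma\sum_t\langle g_t,H_{\nu(t)}\rangle-\gamma\sum_t\mu_t\langle g_t,S_t-g_t\rangle.$$
Rewrite the middle term using (2), summed over $i$. In the last term use
$$2\langle g_t,S_t-g_t\rangle=\|S_t\|^2-\|S_t-g_t\|^2-\|g_t\|^2$$
and sum by parts within each session. The right side becomes
$$-\langle H_1,u\rangle-\frac\gamma2\|H_1\|^2+\frac\gamma2\sum_t\mu_t\|g_t\|^2+\frac\gamma2E.$$
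The first two terms total at most $R^2/(2\gamma)$. □

**Upper bound in Theorem 1.** Here $\mu_t=M$, so Lemma 1 gives $E\le2(M-1)(2s+1)L^2T$. Thus $\mathrm{Reg}\le R^2/(2\gamma)+2\gamma L^2\kappa MT$. Optimize over $\gamma$. □

**Proof of Proposition 1.** Put $n_t=\nu(t)-i(t)-1$. Sessions are nonempty, so Lemma 1 gives $n_t\le(M-1)\theta^2$.

Consider sessions $i<j$ such that some update of $i$ has not arrived at pull $j$, and let $t$ be the first such step. This pair contributes
$$2\langle S_t,G_j\rangle\le\|S_t\|^2/\theta+\theta\|G_j\|^2$$
to $E$. Each $j$ is the later session in at most $M-1$ pairs. The number of pairs that use $t$ is the increment of $n_t$ within its session, or $n_t$ itself at a first step.

It follows that $E\le0$ for $\mu_t=1+(M-1)\theta+n_t/\theta$, which is at most $\mu$. Adding a nonnegative constant to the $\mu_t$ of a session preserves $E\le0$. Lemma 2 now proves the claim for the append-only scheme.

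Deferring replaces each $\nu(t)$ by its value at the last step of the session. Then $n_t$ is constant within each session and is still at most $(M-1)\theta^2$. So $E\le0$ for $\mu_t=\mu$, and Lemma 2 applies again. □

**Proof of Proposition 2.** Let $x_0$ be the server's model and $x_m$ the replica of worker $m$. Set $\Phi=\sum_{m\ge0}\pi_m\|x_m-u\|^2$. By convexity, averaging does not increase $\Phi$. A step $t$ of worker $m$ changes $\Phi$ by $-2\gamma\langle g_t,w_t-u\rangle+\gamma^2\|g_t\|^2/\pi_m$. Hence
$$\mathrm{Reg}\le\frac{(\pi_0+P)R^2}{2\gamma}+\frac{\gamma L^2}2\sum_m\frac{T_m}{\pi_m}.$$
Optimizing over $\gamma$ gives the bound.

Now fix a step $t$ of worker $m$, and let $c_k\ge0$ be the coefficient of $-g_t$ in $x_k$. The sum $\sum_{k\ge0}\pi_kc_k=\gamma$ is conserved. Until $m$ pulls again, only $c_m$ is nonzero. That pull sets $c_0=c_m=c^*$, where $c^*=\gamma/(\pi_0+\pi_m)$.

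Afterwards the coefficients change only by averaging, so all of them stay in $[0,c^*]$. Therefore $\pi_0c_0\ge\gamma-Pc^*\ge(\pi_0-P)c^*$. The weight $c_0$ thus stays in $[(1-P/\pi_0)c^*,c^*]$. □

**Theorem 2, part 1.** If $\Lambda=\sqrt\kappa$, use Deferred ConSGD, for which $\mu\le2\sqrt2M\sqrt\kappa$. Otherwise use Averaging with $\pi_m=1$ and $\pi_0=M/\varepsilon$. □

**Theorem 3, part 1.** Here $E=\sum_{i\sim j}\langle G_i,G_j\rangle-\sum_j\mu_j\|G_j\|^2$. This is nonpositive because
$$2\langle G_i,G_j\rangle\le\sqrt{K_j/K_i}\,\|G_i\|^2+\sqrt{K_i/K_j}\,\|G_j\|^2.$$
Also $\sum_j\mu_jK_j=W$. Apply Lemma 2. □

## B. PROOF OF THE LOWER BOUND IN THEOREM 1

Let $d=\lfloor\kappa/2\rfloor$. The hypotheses give $d\ge\kappa/3$, $b\ge M/3$, $n\ge48d$ and $n\ge C/(2\kappa)$.

**Construction.** We use the $b$ slow workers, $b$ of the fast workers, and the last $2d$ rounds of each period. All other gradients are zero. We treat the periods from last to first. Within a period, number these rounds $k=1,\dots,2d$ *backward* in time.

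Let $bZ_0$ be the sum of all gradients in later periods, and let $\rho=\|Z_0\|$. Let $\tau_k$ be the unit vector obtained by turning the direction of $Z_{k-1}$ counterclockwise through a right angle, and set
$$Z_k=Z_{k-1}+\alpha\tau_k,\qquad\alpha=\min\{1,\ \rho/(2d)^{3/2}\}.$$
In round $k$ the fast workers get the gradient $\alpha\tau_k$. The slow workers get $\sigma_k\tau_k$, where $\sigma_k=1$ for $k\le d$ and $\sigma_k=-1$ for $k>d$.

The last period has $Z_0=0$ and is treated separately. There we take any unit vector $\tau_1$, set $\alpha=1$, and give the slow workers zero gradients. This yields $\|Z_{2d}\|^2=2d$.

**The server's weights have no effect.** For a step $t$ of round $k$ we have $H_{\nu(t)}=bZ_{k-1}$, which is orthogonal to $g_t$. Hence every append-only scheme satisfies
$$\sum_t\langle g_t,v_{i(t)}\rangle=-\sum_t\gamma_t\langle g_t,H_{\nu(t)}\rangle=0.$$

**Local steps do not help.** Consider a period other than the last. Each round turns $Z_k$ through an angle of at most $\alpha/\rho$. Any two of the $\tau_k$ are therefore within angle $(2d)^{-1/2}$, and
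$$1-\tfrac1{4d}\le\langle\tau_k,\tau_l\rangle\le1.$$
Put $U_l=\sum_{k\le l}\sigma_k\tau_k$ and $\omega_l=\sum_{k\le l}\sigma_k=\min\{l,2d-l\}$. There are $d$ signs of each kind, so
$$|\langle\tau_k,U_l\rangle-\omega_l|\le\tfrac14,\qquad\|U_{2d}\|^2=\sum_{k,l}\sigma_k\sigma_l\big(\langle\tau_k,\tau_l\rangle-1\big)\le\tfrac d2.\tag{4}$$

A slow session contributes $-\sum_k\eta_kc_k$ to $\sum_t\langle g_t,w_t-v_{i(t)}\rangle$, where $c_k=\sigma_k\langle\tau_k,U_{k-1}\rangle$. We have $c_k\ge0$ for $k\le d$. By (4), $c_k\le0$ for $k>d$, and
$$\sum_kc_k=\tfrac12(\|U_{2d}\|^2-2d)\le0.$$
Since $k$ runs backward in time, $\eta_k$ is nondecreasing in $k$. Thus $\sum_k\eta_kc_k\le\eta_d\sum_kc_k\le0$.

Fast sessions in a period have one step and contribute nothing. By (3), $\mathrm{Reg}\ge R\|H_1\|$.

**The gradient sum grows.** The period replaces $\rho$ by $\rho'=\|Z_{2d}+U_{2d}\|$. Using $\tau_k\perp Z_{k-1}$, then (4) and $\sum_l\omega_l=d^2$, we get
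$$\langle U_{2d},Z_{2d}\rangle=\sum_k\sigma_k\langle\tau_k,Z_{2d}-Z_{k-1}\rangle=\alpha\sum_l\langle U_l,\tau_l\rangle\ge\alpha(d^2-d/2).$$
Since $\|Z_{2d}\|\ge\rho$, it follows that $\rho'^2\ge\rho^2+\alpha d^2$.

While $\alpha<1$, this reads $\rho'^2\ge\rho^2+\rho\sqrt{d/8}$. Because $\rho\ge\sqrt d$, it implies $\rho'\ge\rho+\sqrt d/8$. So $\alpha=1$ after at most $23d$ periods. At least $n-1-23d\ge n/2$ periods remain, and each adds at least $d^2$ to $\rho^2$. Therefore
$$\|H_1\|^2\ge b^2d^2n/2\ge\kappa MT/324.$$

**DynSGD.** In DynSGD [5, Section 5.3 and Appendix C], a pull sets the worker's version stamp to the number of clocks finished by the fastest worker. Each push then increments the stamp. The server adds up, over all versions, the mean of the updates received with that version.

If round $c$ lies in a period, all its $M$ updates carry the stamp $c+s-1<C$. Updates of earlier rounds have smaller stamps, and updates of later rounds have larger ones. No pull falls between the arrivals of one round. Every pull that sees a nonzero gradient $g_t$ therefore sees it with weight $\eta_t/M$. On this instance DynSGD is append-only, and the bound applies. □

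## C. BALANCED GRADIENTS

An assignment of vectors of norm at most 1 to the steps of sessions $q,\dots,N$ is *$\varepsilon$-balanced* if the following conditions hold.

- **(B1)** Vectors of the same session are orthogonal.
- **(B2)** Each step $t$ has an index $q_t\ge\nu(t)$ such that $\langle g_t,G_j\rangle\ge0$ for $\nu(t)\le j<q_t$, $\langle g_t,G_j\rangle\le0$ for $j\ge q_t$, and
$$\langle g_t,H_{\nu(t)}-H_{q_t}\rangle+(1-\varepsilon)\langle g_t,H_{q_t}\rangle=0.$$
- **(B3)** $\langle H_q,G_j\rangle\ge0$ for all $j\ge q$.

If $g_t$ is orthogonal to every $G_j$ with $j\ge\nu(t)$, then (B2) holds with $q_t=\nu(t)$. In particular, giving earlier sessions zero vectors preserves balance.

**Lemma 3.** *If an assignment to all sessions satisfies (B1) and (B2), then every $\varepsilon$-retracting scheme has $\sum_t\langle g_t,w_t\rangle\ge0$. Consequently $\mathrm{Reg}\ge R\|H_1\|$.*

*Proof.* By (1) and (B1),
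$$\sum_t\langle g_t,w_t\rangle=-\sum_t\sum_{j\ge\nu(t)}\gamma_t(j)\langle g_t,G_j\rangle.$$
Fix $t$. Let $\Gamma$ be the largest $\gamma_t(j)$ with $\nu(t)\le j<q_t$, or $0$ if that range is empty. Then $\gamma_t(j)\ge(1-\varepsilon)\Gamma$ for all $j\ge q_t$. By the signs in (B2), the inner sum is at most
$$\Gamma\langle g_t,H_{\nu(t)}-H_{q_t}\rangle+(1-\varepsilon)\Gamma\langle g_t,H_{q_t}\rangle=0.$$
Now apply (3). □

The next lemma extends a balanced assignment backward by one block of sessions.

**Lemma 4.** *Let $\varepsilon\le1/4$. Suppose sessions $q,\dots,N$ are $\varepsilon$-balanced, and let $r=\|H_q\|$. Let the block of sessions $p,\dots,q-1$ contain $T'$ steps. Give these steps amplitudes $a_t\ge0$, with $a_t=0$ whenever $\nu(t)>q$. Let $y_j$ be the total amplitude of sessions $j,\dots,q-1$, and let $A=y_p$. Assume that either $A=0$, or all of the following hold:*

- *(i) $A\le r/3$;*
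- *(ii) $(1+4A^2/r^2)\sum_{t:\,i(t)=i}a_t^2\le1$ for each session $i$ of the block;*
- *(iii) $y_{\nu(t)}\le(1-2\varepsilon)A$ whenever $a_t>0$.*

*Then the assignment extends to an $\varepsilon$-balanced one on sessions $p,\dots,N$, using at most $T'+1$ new dimensions, such that*
$$\|H_p\|^2\ \ge\ r^2+T'+2\sum_{t\triangleright t'\text{ in the block}}a_ta_{t'}-4\varepsilon A^2.\tag{5}$$

*Proof.* If $A=0$, give the steps new orthonormal vectors. Otherwise let $h=H_q/r$, and let $e$ be a unit vector orthogonal to everything constructed so far.

*Slopes.* Set $x_q=r$. For $i=q-1,\dots,p$ and the steps $t$ of session $i$, define
$$\phi_t=\frac{y_{\nu(t)}}{x_{\nu(t)}-\varepsilon r},\qquad x_i=x_{i+1}-\sum_{t:\,i(t)=i}a_t\phi_t,$$
except that $\phi_t=0$ when $a_t=0$. We claim that $0\le\phi_t\le2A/r$ and $x_i\ge3r/4$. By induction, the denominator is at least $r/2$, which gives the first bound. Then (i) gives $x_i\ge r-2A^2/r\ge7r/9$.

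*Vectors.* By (ii), the vectors $a_t(e-\phi_th)$ of one session have a Gram matrix $Q$ of trace at most 1. So $I-Q$ is positive semidefinite. It is therefore the Gram matrix of some vectors $z_t$, which we place in a new orthogonal subspace reserved for this session. Define
$$g_t=a_t(e-\phi_th)+z_t.$$
The vectors of each session are orthonormal, which gives (B1). Steps in different sessions of the block satisfy
$$\langle g_t,g_{t'}\rangle=a_ta_{t'}(1+\phi_t\phi_{t'})\ge a_ta_{t'}.\tag{6}$$
For $p\le j\le q$, the projection of $H_j$ onto the span of $h$ and $e$ is $x_jh+y_je$.

*Condition (B2).* Steps outside the block are unaffected. If $a_t=0$, then $g_t$ is orthogonal to all later sessions. If $a_t>0$, take $q_t=q$. The signs for $j<q$ follow from (6). For $j\ge q$, the old condition (B3) gives
$$\langle g_t,G_j\rangle=-a_t\phi_t\langle h,G_j\rangle\le0.$$
By the definition of $\phi_t$,
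$$\langle g_t,H_{\nu(t)}-H_q\rangle=a_t\big(y_{\nu(t)}+\phi_t(r-x_{\nu(t)})\big)=(1-\varepsilon)a_t\phi_tr.$$
Also $\langle g_t,H_q\rangle=-a_t\phi_tr$. This proves (B2). Adding the two identities gives
$$\langle g_t,H_{\nu(t)}\rangle=-\varepsilon a_t\phi_tr\ge-2\varepsilon a_tA.\tag{7}$$

*Condition (B3).* For $j\ge q$ we have $\langle H_p,G_j\rangle=x_p\langle h,G_j\rangle\ge0$. For a session $j$ of the block,
$$\langle H_p,G_j\rangle=\sum_{t:\,i(t)=j}a_t(A-\phi_tx_p)+\Big\|\sum_{t:\,i(t)=j}z_t\Big\|^2.$$
If $a_t>0$, then $x_{\nu(t)}\ge x_p\ge r/2$, so (iii) gives
$$\phi_tx_p\le\frac{y_{\nu(t)}}{1-\varepsilon r/x_p}\le\frac{y_{\nu(t)}}{1-2\varepsilon}\le A.$$
Hence $\langle H_p,G_j\rangle\ge0$.

*Growth.* Sum (2) over the block. Substituting $\|G_i\|^2=K_i$, (6) and (7) yields (5). □

## D. PROOF OF THE LOWER BOUND IN THEOREM 2

The hypothesis on $C$ gives $n\ge600\kappa$ and $n\ge C/(2\kappa)$. All gradients outside the periods are zero. By Lemma 3, it suffices to reach $\|H_1\|^2\ge\Lambda MT/3600$.

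**Case $\varepsilon>1/32$.** In each round of each period, give all fast workers one common new unit vector. Give the slow workers zero. Then (B1) and (B2) hold. Since $\Lambda\le32$,
$$\|H_1\|^2\ge(M/2)^2n\kappa\ge MT/8\ge\Lambda MT/256.$$

**Case $\varepsilon\le1/32$.** Put $\psi=\min\{\sqrt\kappa,1/(32\varepsilon)\}$. Then $\psi\ge1$ and $\psi\ge\Lambda/32$.

In the last period, give the first step of every slow session one common unit vector, and give all other steps zero. This assignment is balanced, and its sum has norm $b$.

We add the other periods backward, each as one block of Lemma 4. With $r$ the current norm, let
$$\beta=\min\Big\{\frac45,\ \frac r{6b\sqrt\kappa\,\psi}\Big\}.$$
Every slow step gets amplitude $\beta/\sqrt\kappa$. Every step of $b$ chosen fast workers gets $\beta\psi/\sqrt\kappa$, and any remaining step gets 0. Thus $A=\beta b\sqrt\kappa(1+\psi)\le2\beta b\sqrt\kappa\,\psi$.

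The three hypotheses of Lemma 4 hold:

- Condition (i) follows from the choice of $\beta$.
- Each session has $\sum a_t^2\le\beta^2$, and $\frac{13}9\cdot\frac{16}{25}<1$. This gives (ii).
- Only fast sessions pull after the first arrival of a period, so $y_{\nu(t)}\le A\psi/(1+\psi)$. Since $2\varepsilon(1+\psi)\le1$, this gives (iii).

A slow step in the $k$-th round of the period, counted forward, is missed by the fast steps of the first $k$ rounds. Therefore
$$2\sum_{t\triangleright t'}a_ta_{t'}\ge2b^2\,\frac{\beta^2\psi}\kappa\sum_{k=1}^\kappa k\ge\beta^2b^2\kappa\psi.$$
On the other hand, $4\varepsilon A^2\le16\varepsilon\beta^2b^2\kappa\psi^2\le\frac12\beta^2b^2\kappa\psi$. By (5), the period increases $r^2$ by at least
$$\tfrac12\beta^2b^2\kappa\psi=\min\Big\{\tfrac8{25}b^2\kappa\psi,\ \frac{r^2}{72\psi}\Big\}.$$

While $\beta<4/5$, we have $r^2<24b^2\kappa^2$, and each period multiplies $r^2$ by at least
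$$1+\frac1{72\psi}\ge\exp\Big(\frac1{73\sqrt\kappa}\Big).$$
Initially $r^2=b^2$, and $\exp(4\sqrt\kappa)\ge24\kappa^2$. So this phase lasts at most $292\kappa$ periods. At least $n-1-292\kappa\ge n/2$ periods have $\beta=4/5$. Hence
$$\|H_1\|^2\ge\tfrac4{25}b^2\kappa\psi\,n\ge\frac{2\psi MT}{225}\ge\frac{\Lambda MT}{3600}.\tag{8}$$
The construction uses at most $2T$ dimensions. □

**Proof of Corollary 1.** For (a), keep the vectors $g_t$ just constructed. Put $u=-RH_1/\|H_1\|$ and $f_t(w)=\max\{0,\langle g_t,w-u\rangle\}$, so that $f_t(u)=0$ for all $t$.

Every subgradient of $f_t$ has the form $c_tg_t$ with $c_t\in[0,1]$. The coefficients $c_t\gamma_t(j)$ are again $\varepsilon$-retracting, so Lemma 3 gives $\sum_t\langle g_t,w_t\rangle\ge0$. Therefore
$$\sum_tf_t(w_t)\ge\sum_t\langle g_t,w_t-u\rangle\ge R\|H_1\|.$$

For (b), the construction for $\varepsilon>1/32$ uses no condition on the weights. For $\varepsilon\le1/32$, divide the periods into consecutive groups of between $600\kappa$ and $1200\kappa$ periods. Run the construction for each group in its own orthogonal subspace.

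The squared norms of the groups add, and the first bound in (8) is linear in the number of periods, so (8) still holds. In Lemma 3, the weight $\gamma_t(j)$ now matters only when $t$ and $j$ lie in the same group. A group spans at most $1200\kappa^2$ rounds. □

## E. PROOF OF THE LOWER BOUND IN THEOREM 3

We have $W\le2BT$. If $T<B^2$, this is at most $2B^{5/3}T^{2/3}$, and zero losses prove the claim. So assume $T\ge B^2$ and put $\ell=(BT)^{1/3}$. Then $B\le\ell\le T$.

**Construction.** Working from the end, divide the sessions into blocks $k=0,1,\dots$ of between $\ell$ and $2\ell$ steps. The earliest block may be smaller. There are at most $2T/\ell$ blocks. Call session $i$ of the block $p,\dots,q-1$ *cut* if $\nu_i>q$.

Let $\beta_0=0$, and let $\beta_k=\sqrt{\max\{0,1-36\ell/k\}}$ for $k\ge1$. In block $k$, give each step of an uncut session $i$ the amplitude $\beta_k/\sqrt{K_i}$. Give the steps of cut sessions amplitude 0.

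We apply Lemma 4 with $\varepsilon=0$ to each block in turn. By (5), block $k$ starts with $r^2\ge k\ell$. If $\beta_k>0$, then $r>6\ell$ and $A\le2\ell$, which gives (i). Condition (ii) follows from $(1+16\ell/k)(1-36\ell/k)\le1$. Condition (iii) is automatic.

If $i<j$, $i\sim j$ and $i$ is uncut, then $j$ lies in the same block as $i$. Summing (5) over the blocks therefore gives
$$\|H_1\|^2\ge T+2\sum_k\beta_k^2\sum_{\substack{i<j,\ i\sim j\\ \text{both uncut, in block }k}}\sqrt{K_iK_j}.$$
The right side differs from $W$ in two ways.

**Cut sessions are missing.** The cut sessions of one block contain at most $B$ steps, by the definition of $B$ applied to the earliest of them. Similarly, the earlier sessions overlapping any given session contain at most $B$ steps, and so do the later ones. Since $\sqrt{K_iK_j}\le K_iK_j$, the missing ordered pairs total at most $4B^2$ per block. Over all blocks this is at most $8B^2T/\ell$.

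**The remaining pairs are scaled.** The ordered pairs in block $k$ total at most $4\ell B$. For $k\ge1$ we have $1-\beta_k^2\le36\ell/k$. The loss from scaling is therefore at most $4\ell B+144B\ell^2(1+\ln T)$.

Since $B^2T/\ell=B\ell^2=B^{5/3}T^{2/3}$, we obtain
$$\|H_1\|^2\ge W-156\,B^{5/3}T^{2/3}(1+\ln T).$$
Lemma 3 completes the proof. □

**Proof of Corollary 2.** At pull $j$, exactly $\min\{j-1,M-1\}$ earlier sessions have not yet pushed. Hence $W=(2M-1)T-M(M-1)$, and Theorem 3 gives the first claim. For the second, apply Proposition 2 with $\pi_m=\sqrt{T_m}$ and $\pi_0=P$. Under the last hypothesis, $\sum_m\sqrt{T_m}\le\sqrt T+(M-1)\sqrt T/M\le2\sqrt T$. □
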